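\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TV}{\operatorname{TV}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{\bf Limits to Inverse Learning of Altruism:\\ A Folk Theorem with Threshold $N^{-1/2}$ for a Linear-Quadratic Game with History-Dependent Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regulator who designs incentives for a large population needs to know how altruistic its members are. Cao, Dayan\i kl\i{} and Shi recently recovered the altruism level and the labor cost from the equilibrium of a linear-quadratic mixed-individual mean field game. We show that their guarantee does not extend to all Nash equilibria of the corresponding $N$-agent game. In this game each agent gives weight $\theta\in(0,1)$ to every other agent's cost and may react to the history of all states. Controls are square integrable and initial states are sub-Gaussian. For fixed $\theta$, every smooth Lipschitz feedback, including the social optimum, is a mean-square limit of exact Nash equilibria, although the horizon is fixed and the noise is nondegenerate. If $\theta\to0$ as $N\to\infty$, such a feedback other than the selfish one is a limit if and only if $\theta\sqrt N\to\infty$. Over the range $\theta N\ge5$, no estimator of $\theta$ has a smaller worst-case error over equilibria than the best constant guess, for any finite number of rounds of noiseless state and action data on any finite time grid.
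\end{abstract}

\section{Introduction}
Mean field games (MFGs) and mean field control (MFC) describe large populations of selfish and of fully cooperative agents, respectively. Mixed-individual MFGs (MI-MFGs) connect the two through an altruism parameter~\cite{CDDL,DL}. For a linear-quadratic MI-MFG, Cao, Dayan\i kl\i{} and Shi~\cite{CDS} proved that the mixed individual mean-field Nash equilibrium (MI-MFNE) determines this parameter and the labor cost, under nondegeneracy conditions. They proposed an estimator for a regulator who observes $N$ agents in Nash equilibrium, and listed finite-sample guarantees among the open directions.

Their estimator relies on the $N$ agents behaving as in the MI-MFNE. For selfish agents, an assumption of this kind has strong support. With a finite horizon, nondegenerate noise and bounded coefficients, all limits of closed-loop Nash equilibria are weak MFG equilibria, even when strategies depend on the past~\cite{Lacker}. The reason is that one agent has very little influence on the population. An altruistic agent, however, counts the effect of this influence on each of the other $N-1$ agents.

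In this paper, we determine how much altruism it takes for this effect to matter, and what a regulator can then learn. We keep the dynamics and costs of~\cite{CDS} and use the standard linear model of altruism (see, e.g.,~\cite{CKKS}): each agent minimizes her own cost plus $\theta$ times the sum of the other costs. The MI-MFNE with altruism level $\theta$ is an $O(1/N)$-Nash equilibrium of this game. We study its exact equilibria in history-dependent strategies with square-integrable controls.

Related work on inverse MFGs assumes that the data come from a mean field equilibrium. Under this assumption, \cite{Liao} characterizes the identified rewards and obtains minimax rates in finite entropy-regularized models, and \cite{LL} studies identifiability in linear-quadratic models. Folk theorems state that a wide range of behavior occurs in equilibrium, and they usually require patient players or long horizons~\cite{BK,FLM,BF,SW}. The closest one in the mean field literature is~\cite{CR}, which concerns approximate equilibria of ergodic games, where deviations are eventually detected. On a finite horizon, \cite{Wang} obtains a continuum of equilibria in a two-player game for specially chosen terminal payoffs. We borrow several ideas: promised continuation costs~\cite{APS,Sannikov}, collective penalties~\cite{Holmstrom}, transfers tangent to a payoff set~\cite{FLM}, the use of multiple equilibria near the deadline~\cite{BK}, and the non-uniqueness of square-integrable solutions of quadratic backward equations~\cite{FMW}. Our converse uses a $\sqrt N$ bound on total influence, as in~\cite{FLP}, and a change of measure, as in~\cite{Lacker}.

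We make three contributions. First, for every fixed $\theta\in(0,1)$ and every smooth Lipschitz feedback, we construct exact Nash equilibria that converge to this feedback in mean square. The horizon and the noise stay fixed, and no individual rationality condition is needed. Second, we show that when $\theta\to0$, the condition $\theta\sqrt N\to\infty$ is necessary and sufficient for any such feedback other than the selfish one to be a limit. Third, for $\theta N\ge 5$ we compute the minimax error, over parameters and equilibria, of learning $\theta$ from sampled trajectories. It equals the error of ignoring the data, and the minimax error for the labor cost is infinite.

Section~\ref{sec:model} defines the game and relates it to the MI-MFG. Section~\ref{sec:method} constructs the equilibria and establishes the threshold. Section~\ref{sec:learning} derives the lower bounds for learning, and Section~\ref{sec:conclusion} concludes.

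\section{Model}\label{sec:model}
\subsection{The Altruistic $N$-Agent Game}
Fix $T,\sigma,c_\alpha,c_x,c_\mu>0$, $b_\alpha\neq0$, $b_x\in\R$, and a sub-Gaussian law $\mu_0$. For $x\in\R^N$, let $\bar x$ be the average of its coordinates. A \emph{basis} is a filtered probability space with an $N$-dimensional Brownian motion $W$ and an $\mathcal F_0$-measurable $X_0\sim\mu_0^{\otimes N}$. A \emph{play} is a basis together with progressively measurable controls satisfying $\E\int_0^T|\alpha_t|^2dt<\infty$. The states and individual costs are
\[
dX^i_t=(b_\alpha\alpha^i_t+b_xX^i_t)\,dt+\sigma\,dW^i_t,\qquad
J^i=\frac12\E\int_0^T\big(c_\alpha(\alpha_t^i)^2+c_x(X_t^i)^2+c_\mu\bar X_t^2\big)dt .
\]
As in~\cite{CDS}, $\lambda$ is the altruism parameter and $\theta=1-\lambda$ is the altruism level. Agent $i$ minimizes
\[
\mathcal J^i=J^i+\theta\sum_{j\ne i}J^j=\sum_j\omega_{ij}J^j,\qquad \omega_{ij}=\theta+\lambda\delta_{ij}.
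\]
We write $n=\sum_j\omega_{ij}=\lambda+\theta N$ and $\vartheta=n/N\in[\theta,1]$.

A \emph{strategy} is a progressively measurable map $[0,T]\times C([0,T];\R^N)\to\R$. An agent \emph{follows} it in a play if her control equals this map evaluated at the path of $X$. Thus agents react to each other's noisy states, but not to each other's actions.

\begin{definition}
A \emph{Nash equilibrium} is a profile of strategies, with a play in which all agents follow it, such that for each $i$ no play in which all $j\neq i$ follow it gives a lower $\mathcal J^i$. It is \emph{strict} if, on every basis,
\begin{enumerate}
\item there is exactly one play in which all agents follow the profile;
\item every square-integrable control of one agent extends to exactly one play in which the others follow the profile, and this play costs her strictly more unless she follows it too.
\end{enumerate}
\end{definition}
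In a strict equilibrium, no deviation is ruled out by an ill-posed state equation or deterred by an infinite cost.

A \emph{target} is a smooth function $\phi:[0,T]\times\R\to\R$ with $\partial_x\phi$ bounded. On the basis of a given play, let $\tilde X^i$ and $\tilde\alpha^i_t=\phi(t,\tilde X^i_t)$ be the states and controls obtained when all agents use $\phi$. We measure the distance from the play to the target by
\[
\dist_N(\phi)=\frac1N\sum_{i}\E\int_0^T|\alpha^i_t-\tilde\alpha^i_t|^2dt .
\]
Constants $C$ may change from line to line. They depend only on $\phi,\mu_0,T,\sigma,b_\alpha,b_x,c_\alpha,c_x,c_\mu$, and never on $N$ or $\lambda$.

\subsection{Relation to the Mixed Individual MFG}
After dividing states and controls by $\sigma$, we may take $\sigma=1$. Let $r$ solve the Riccati equation of~\cite{CDS},
\[
-\dot r=-2b_\alpha^2r^2/c_\alpha+2b_xr+c_x/2,\qquad r_T=0,
\]
and set $k(t)=-2b_\alpha r_t/c_\alpha$, $a_t=b_x+b_\alpha k(t)$ and $c=c_\mu b_\alpha^2/c_\alpha$. We call $u^i=b_\alpha(\alpha^i-kX^i)$ the \emph{effort} of agent $i$. It\^o's formula for $r_t(X_t^i)^2$ shows that $J^i$ equals a constant plus $c_\alpha b_\alpha^{-2}\E G^i$, where
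\begin{equation}\label{eq:reduced}
G^i=\frac12\int_0^T\big((u^i_t)^2+c\bar X_t^2\big)dt,\qquad dX^i=(aX^i+u^i)\,dt+dW^i .
\end{equation}
Agent $i$ therefore minimizes $\sum_j\omega_{ij}\E G^j$. A target $\phi$ corresponds to the efforts $\tilde u_t^i=\gamma(t,\tilde X^i_t)$, where $\gamma(t,x)=b_\alpha(\phi(t,x)-k(t)x)$.

In these variables, the MI-MFNE of~\cite[Proposition~1]{CDS} has the deterministic effort $-Q_t$, where
\[
-\dot Q=aQ+\theta c\bar\mu,\quad Q_T=0,\qquad \dot{\bar\mu}=a\bar\mu-Q,\quad\bar\mu_0=\E X_0^1 .
\]
For every $T$, a solution is $Q=\eta\bar\mu$, where $\eta\geq0$ solves $-\dot\eta=2a\eta-\eta^2+\theta c$ with $\eta_T=0$. We denote the resulting feedback by $\phi_{c_\alpha,\lambda}$. The selfish feedback is $\phi_{c_\alpha,1}(t,x)=k(t)x$, and $\phi_{c_\alpha,0}$ is the MFC optimum. The next computation confirms that $\lambda$ has the same meaning in the two models.

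\begin{proposition}
If all $N$ agents use $\phi_{c_\alpha,\lambda}$, then no agent can lower $\mathcal J^i$ by more than $C/N$.
\end{proposition}
\begin{proof}
Let $\bar X$ be the mean state without deviation. If agent $i$ adds $h$ to her effort, her state moves by $y$, where $\dot y=ay+h$ and $y_0=0$. Integration by parts gives $\int Qh=\theta c\int\bar\mu y$. Hence $\sum_j\omega_{ij}G^j$ changes by at least
\[
\int_0^T\Big(\frac{h^2}2+c(\vartheta\bar X-\theta\bar\mu)y\Big)dt\ \ge\ -C\int_0^T(\vartheta\bar X-\theta\bar\mu)^2dt .
\]
The expectation of the right side is at least $-C/N$.
\end{proof}

\section{Method and Results}\label{sec:method}
\subsection{Construction of Equilibria}
We start from the usual quadratic ansatz. Let
\[
-\dot D=2aD-\vartheta(2-\vartheta)D^2+c,\quad D_T=0,\qquad V(t,\bar x)=\frac12D_t\bar x^2+\frac1{2N}\int_t^TD .
\]
Comparison with the linear equation gives $0\le D\le C$. We write the efforts prescribed by a profile as $\hat u^j=-\vartheta D\bar X+w_j$, and put
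\[
d\hat W^j=dX^j-(aX^j+\hat u^j)\,dt,\qquad \ell_j(w)=\tfrac12w_j^2+D\bar X(\bar w-\vartheta w_j).
\]
Every agent can compute $\hat W$ from the states. In the following verification lemma, $V+R^j$ is the remaining cost promised to agent $j$.

\begin{lemma}[Verification]\label{lem:ver}
Consider a play in which all agents except possibly $i$ follow the profile. Suppose that for all $j$ and $l$,
\begin{equation}\label{eq:promise}
dR^j=-\ell_j(w)\,dt+\sum_l\zeta_{jl}\,d\hat W^l,\qquad w_l=-\sum_j\omega_{lj}\zeta_{jl},
\end{equation}
where $R_0$ is bounded, $R_T=0$ and $\E\int_0^T|\zeta|^2dt<\infty$. Then
\[
\sum_j\omega_{ij}\E G^j=\sum_j\omega_{ij}\E\big[V(0,\bar X_0)+R_0^j\big]+\frac12\E\int_0^T(u^i-\hat u^i)^2dt .
\]
\end{lemma}
\begin{proof}
By It\^o's formula, $Y^j=V(t,\bar X)+R^j$ satisfies $Y_T^j=0$ and
\[
dY^j=-\tfrac12\big((\hat u^j)^2+c\bar X^2\big)dt+\sum_l(D\bar X/N+\zeta_{jl})\,d\hat W^l .
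\]
The coefficient of $d\hat W^i$ in $\sum_j\omega_{ij}Y^j$ is $\vartheta D\bar X-w_i=-\hat u^i$. Also $d\hat W^l=dW^l+\delta_{il}(u^i-\hat u^i)dt$. Take expectations, and use $\omega_{ii}=1$ and $\frac12u^2-\frac12\hat u^2-\hat u(u-\hat u)=\frac12(u-\hat u)^2$.
\end{proof}

The idea of the construction is to keep a common debt $\Psi$, which the agents work off by wasteful effort just before $T$. Each agent counts this debt $n$ times, so a sensitivity of order $1/n$ to her noise changes her action by order one. The debt then fluctuates only by order $\sqrt N/n\le1/(\theta\sqrt N)$. The difficulty is that an exact equilibrium must keep its promises on almost every path, and a negative debt cannot be worked off. We therefore make $\Psi$ a nonnegative function of individual scores $s\in(-1,1)^N$. When $\Psi$ is near zero, the scores supply the incentives instead. The next lemma will show that this fails for at most one agent at a time.

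For $N\ge5$, let $e_i$ be the $i$th unit vector and define
\[
K=2\sqrt N,\qquad\psi(x)=-\tfrac12\log(1-x^2),\qquad q_i=s+K(1-s_i^2)e_i,\qquad d_i=\max(|q_i|^2,1/4).
\]
We say that agent $i$ is \emph{released} if $|q_i|^2<1/4$.

\begin{lemma}\label{lem:geo}
For every $s\in(-1,1)^N$:
\begin{enumerate}
\item $|s|^2\le5d_i$ for all $i$, and $\sum_i1/d_i\le14$;
\item at most one agent is released, and if $i$ is released then $1-s_i^2\ge1/(5K)$ and $\sum_j\psi(s_j)\le K$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $|s|^2\le1+\sum_{j\neq i}s_j^2\le1+d_i\le5d_i$. If $s_i^2\le1/2$, then the $i$th coordinate of $q_i$ is at least $K/2-1\ge K/4\geq1$, so $1/d_i\le4/N$. If $s_i^2>1/2$, then $1/d_i\le10s_i^2/|s|^2$. Summing proves the first part.

If $i$ is released, then $s_i^2>1/2$ by the above, and $\sum_{j\ne i}s_j^2<1/4$. This can hold for only one $i$. Moreover $K(1-s_i^2)\ge|s_i|-1/2>1/5$. Since $\psi(x)\le x^2$ for $x^2\le1/4$, we get $\sum_j\psi(s_j)\le\frac12\log(5K)+\frac14\le K$.
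\end{proof}

\begin{theorem}[Folk theorem]\label{thm:folk}
Let $\lambda\in(0,1)$ and $\theta N\ge5$, and put $\rho=(\lambda\theta\sqrt N)^{-1/2}$. For every target $\phi$, every $L\ge1$ and every $t_*\in[0,T)$, there is a strict Nash equilibrium with
\begin{align}
\PP\big((X,\alpha)=(\tilde X,\tilde\alpha)\text{ on }[0,t_*]\big)&\ge1-CNe^{-L^2/C},\label{eq:coincide}\\
\dist_N(\phi)&\le CL^2(\rho+\rho^2)+Ce^{-L^2/C}.\label{eq:close}
\end{align}
The constant $C$ does not depend on $N$, $\lambda$, $L$ or $t_*$.
\end{theorem}
\begin{proof}
Fix any $t_1,t_2$ with $\max(t_*,T-\rho)<t_1<t_2<T$. No constant will depend on them. We will use
\begin{equation}\label{eq:rho}
n\ge5,\qquad 1/N\le1/n\le\rho,\qquad \sqrt N/(\lambda n)\le\rho^2 .
\end{equation}

\medskip\noindent\textbf{Step 1: The required incentives.}
Let $\chi:\R\to[0,1]$ be a fixed smooth function equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. We truncate the target by setting
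\[
g_j(t,x)=\chi(x_j/L)\,\chi(\bar x/L)\,\big(\gamma(t,x_j)+\vartheta D_t\bar x\big).
\]
With $p_{ij}=\delta_{ij}+1/N$, we have
\[
|g_j|\le CL\mathbf 1_{\{|\bar x|\le2L\}},\qquad|\partial_ig_j|\le Cp_{ij},\qquad|\partial_i[\ell_j(g)]|\le CLp_{ij}\mathbf 1_{\{|\bar x|\le2L\}} .
\]
Let $U_j(t,x)$ be the expectation of $\int_t^{t_1}\ell_j(g)$ along the diffusion $X^{t,x}$ that starts from $x$ at time $t$ and uses $w=g$. The functions $g$ and $\ell_j(g)$ are smooth and bounded, with bounded derivatives. Hence $U_j$ is a bounded classical solution of
\begin{equation}\label{eq:U}
\partial_tU_j+\sum_i(ax_i-\vartheta D\bar x+g_i)\partial_iU_j+\tfrac12\sum_i\partial^2_{ii}U_j+\ell_j(g)=0,\qquad U_j(t_1,\cdot)=0,
\end{equation}
with bounded first and second derivatives in $x$.

Since $\sum_lp_{il}p_{lj}\le3p_{ij}$, the entries of the Jacobian of $x\mapsto X^{t,x}_{t'}$ are bounded by $Cp_{ij}$. The mean $\bar X^{t,x}_{t'}$ is the sum of $\bar x\exp\int_t^{t'}(a-\vartheta D)$, a term bounded by $CL$, and a centered Gaussian variable of variance at most $C$. Markov's inequality gives $\PP(|\bar X^{t,x}_{t'}|\le2L)\le CL/(L+|\bar x|)$. Define
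\[
z_i=-g_i-\sum_j\omega_{ij}\partial_iU_j .
\]
Differentiating $U_j$ under the expectation, we obtain
\begin{equation}\label{eq:z}
|\partial_iU_j|\le\frac{CL^2p_{ij}}{L+|\bar x|},\qquad|z_i|\le\frac{CL^2}{L+|\bar x|}\le CL .
\end{equation}

\medskip\noindent\textbf{Step 2: The strategies before $t_1$.}
Evaluate $g,U,z$ at $(t,X_t)$, and $q,d$ at the current scores $s$. We prescribe
\[
w_i=g_i+\varepsilon_i,\qquad\varepsilon_i=(1-|q_i|^2/d_i)\,z_i .
\]
Thus $\varepsilon_i=0$ unless $i$ is released. Put
\[
m_j=\varepsilon_j\big(g_j+\varepsilon_j/2-\vartheta D\bar X+\partial_jU_j\big),\qquad
m_j'=D\bar X\bar\varepsilon+\sum_{i\ne j}\varepsilon_i\partial_iU_j .
\]
By~\eqref{eq:z} and Lemma~\ref{lem:geo}, $|m_j|\le CL^2$ and $|\bar m|+|m_j'|\le CL^2/N$. By~\eqref{eq:U},
\begin{equation}\label{eq:dU}
dU_j=\big(m_j+m_j'-\ell_j(w)\big)dt+\sum_i\partial_iU_j\,d\hat W^i .
\end{equation}
Writing $q_{ij}$ for the $j$th coordinate of $q_i$, we define the scores and the common debt by
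\[
ds_j=-\frac{m_j}\rho\,dt+(1-s_j^2)\sum_i\frac{Kz_iq_{ij}}{\lambda\rho\,d_i}\,d\hat W^i,\qquad\Psi=\frac{\lambda\rho}{Kn}\sum_j\psi(s_j).
\]
The initial scores are equal, positive, and chosen so that $\Psi_0=\rho+L^2\rho^2$. It\^o's formula gives
\begin{equation}\label{eq:Psi}
d\Psi=\Theta\,dt+\sum_i\frac{z_i\,(s\cdot q_i)}{n\,d_i}\,d\hat W^i,\qquad
\Theta=\frac{K}{2\lambda\rho n}\sum_{i,j}(1+s_j^2)\frac{z_i^2q_{ij}^2}{d_i^2}-\frac\lambda{Kn}\sum_j\frac{s_jm_j}{1-s_j^2}.
\end{equation}
The first term of $\Theta$ is nonnegative and at most $CL^2K(\lambda\rho n)^{-1}\sum_i1/d_i$. Only a released agent contributes to the second term, so its absolute value is at most $CL^2/n$ by Lemma~\ref{lem:geo}. The same lemma gives $(s\cdot q_i)^2\le5d_i^2$ and $\sum_i1/d_i\le14$. With~\eqref{eq:rho}, we conclude that
\begin{equation}\label{eq:Psibounds}
|\Theta|\le CL^2\rho,\qquad d\langle\Psi\rangle/dt\le CL^2\rho^4 .
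\end{equation}

Let $\kappa=\theta/\vartheta\le1$. We define the total debt $A^j$ of agent $j$, and her promise $R^j$, by
\[
A^j=F^j+\Psi+\rho(s_j-\kappa\bar s),\qquad\dot F^j=-\Theta-\kappa\bar m-m_j',\qquad R^j=U_j+A^j .
\]
The bounds above give $|\dot F^j|\le C_1L^2\rho$ for a constant $C_1$. We start every $F^j$ at $F_0=8(C_1T+2)L^2\rho$. Then, whatever the agents do,
\begin{equation}\label{eq:comparable}
|A^j-(F_0+\Psi)|\le F_0/8 .
\end{equation}

We now check~\eqref{eq:promise}. The $dt$ coefficient of $A^j$ is $-m_j-m_j'$, so by~\eqref{eq:dU} that of $R^j$ is $-\ell_j(w)$. The choice of $\kappa$ gives
\[
\sum_j\omega_{ij}A^j=\sum_j\omega_{ij}F^j+n\Psi+\lambda\rho s_i .
\]
The coefficient of $d\hat W^i$ in this sum is $z_i\big(s+K(1-s_i^2)e_i\big)\cdot q_i/d_i=z_i-\varepsilon_i$. Hence
\[
\sum_j\omega_{ij}\zeta_{ji}=(-g_i-z_i)+(z_i-\varepsilon_i)=-w_i .
\]
For fixed $N,\lambda,L$, the process $\zeta$ is bounded on $[0,t_1]$.

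\medskip\noindent\textbf{Step 3: Working off the debts.}
Let $S_{t_1}=F_0+\Psi_{t_1}$ and $\pi_j=A^j_{t_1}/S_{t_1}$. By~\eqref{eq:comparable}, $\pi_j\in[7/8,9/8]$. For $t\in[t_1,t_2)$, set
\[
\nu=(t_2-t)^{-1/2}+16|D\bar X|,\qquad y=D\bar X/\nu\in[-1/16,1/16].
\]
Consider the map $v\mapsto\big((\pi_j-2y(\bar v-\vartheta v_j))^{1/2}\big)_j$ on $[0,5/4]^N$. The radicands lie in $[23/32,41/32]$, so it maps this cube into itself and is $\frac14$-Lipschitz in the maximum norm. Its fixed point $v$ is Lipschitz in $(y,\pi)$. We prescribe $w=\nu v$, which gives $\ell_j(w)=\pi_j\nu^2/2$. Define
\[
dS=-\frac{\nu^2}2\,dt-\sum_i\frac{w_i}{\Pi_i}\,d\hat W^i,\qquad\Pi_i=\sum_j\omega_{ij}\pi_j\ge\frac{35}8,\qquad R^j=\pi_jS .
\]
Then $R$ is continuous at $t_1$ and~\eqref{eq:promise} holds. Let $\tau$ be the first zero of $S$ in $[t_1,t_2)$, or $t_2$ if there is none. From time $\tau$ on we set $w=0$ and $R=0$.

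\medskip\noindent\textbf{Step 4: The profile is a strict Nash equilibrium.}
The equations for $s,F,S$ are driven by $X$ and have locally Lipschitz coefficients. The coefficients in~\eqref{eq:Psi} are bounded, and $|\hat u^j|\le C(L+|\bar X|)$ before $t_1$. So $\Psi$ stays finite and $s$ stays in the open cube. Solving these equations under the law of $X$ for zero efforts defines $\hat u$ as a progressively measurable functional of $X$. The law of $X$ in any play is absolutely continuous with respect to that law, because $\int|u|^2<\infty$ almost surely~\cite[Theorem~7.4]{LS}. Hence we have defined a profile of strategies, and the equations hold in every play.

Now fix a basis. Let all agents follow the profile, or let one agent $i$ use a given square-integrable effort $u^i$ instead. The joint system for $X,s,F,S$ is locally Lipschitz, and the prescribed efforts grow linearly in $X$ on $[0,t]$ for each $t<t_2$. It therefore has a unique strong solution before $\tau$, and $\E S_{t_1}<\infty$.

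If nobody deviates, the drift of $S$ is $-\nu^2/2$. Since $S\ge0$, localization gives
\begin{equation}\label{eq:energy}
\E\int_{t_1}^\tau\nu^2dt\le2\,\E S_{t_1}\le CL^2(\rho+\rho^2).
\end{equation}
If agent $i$ deviates, we use $|w_i|/\Pi_i\le2\nu/7$ and $|\hat u^i|\le21\nu/16$. The drift of $S$ is then at most
\[
-\frac{\nu^2}2+\frac{2\nu}7\Big(|u^i|+\frac{21\nu}{16}\Big)\le-\frac{\nu^2}{16}+(u^i)^2,
\]
so again $\E\int_{t_1}^\tau\nu^2dt<\infty$. But $\nu^2$ is not integrable up to $t_2$. In both cases, therefore, $\tau<t_2$ and $S_\tau=0$ almost surely. The solution continues uniquely to $T$, and all efforts and $\zeta$ are square integrable. Lemma~\ref{lem:ver} applies, with $R_0$ a fixed bounded function of $X_0$, and shows that the profile is a strict Nash equilibrium.

\medskip\noindent\textbf{Step 5: Comparison with the target.}
In equilibrium, $\hat W=W$. By Lemma~\ref{lem:geo}, nobody is released while $\Psi>\rho$, and then $\Theta\ge0$. For $\Psi$ to reach $\rho$, its martingale part must therefore fall by $L^2\rho^2$. By~\eqref{eq:Psibounds} and the exponential martingale inequality, this has probability at most $e^{-L^2/C}$.

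By Gr\"onwall's inequality, $B_j=\sup_t|\tilde X^j_t|$ is at most $C(1+|X_0^j|+\sup_t|W_t^j|)$. Thus $B_j$ and $\bar B$ are sub-Gaussian, uniformly in $N$. Suppose that $\max_jB_j\le L$ and that $\Psi$ stays above $\rho$. Then $X$ and $\tilde X$ solve the same Lipschitz equation with the same additive noise on $[0,t_1]$. This proves~\eqref{eq:coincide}, even with $[0,t_1)$ in place of $[0,t_*]$.

Finally, write $\|x\|^2=|x|^2/N$. The map $g$ is $C$-Lipschitz for this norm, so $\|\hat u-\tilde u\|\le C\|X-\tilde X\|+C\|f\|$, where
\[
f_j=\begin{cases}|\varepsilon_j|+(1+B_j+\bar B)\mathbf 1_{\{\max(B_j,\bar B)>L\}},&t<t_1,\\ 1+B_j+\bar B+\nu\mathbf 1_{\{t<\tau\}},&t\ge t_1.\end{cases}
\]
We have $\|\varepsilon\|^2\le CL^2/N$ and $T-t_1\le\rho$. Together with~\eqref{eq:energy}, this bounds $\E\int_0^T\|f\|^2dt$ by the right side of~\eqref{eq:close}. Gr\"onwall's inequality for $X-\tilde X$ completes the proof.
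\end{proof}

\subsection{The Threshold for the Level of Altruism}
We next show that the amount of altruism needed for convergence in Theorem~\ref{thm:folk} cannot be reduced. The necessity part covers all Nash equilibria, strict or not.

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Let $\lambda_N\in(0,1]$ satisfy $\lambda_N\sqrt N\to\infty$, and put $\theta_N=1-\lambda_N$. Let $\phi$ be any target other than the selfish feedback $k(t)x$. The $N$-agent games have Nash equilibria with $\dist_N(\phi)\to0$ if and only if
\[
\theta_N\sqrt N\to\infty .
\]
\end{theorem}
\begin{proof}
If $\theta_N\sqrt N\to\infty$, then $\rho\to0$, because $\max(\lambda_N,\theta_N)\ge1/2$. Theorem~\ref{thm:folk} with $L=\rho^{-1/4}$ gives the equilibria for all large $N$.

Conversely, suppose that $\dist_N(\phi)\to0$ along a subsequence on which $\theta_N\sqrt N$ is bounded. We show that $\gamma=0$.

\medskip\noindent\textbf{Step 1: Convergence of the costs.}
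Let $H^i=\frac12\int_0^T(\tilde u^i)^2dt$ and $H_0=\frac c2\int_0^T(\E\tilde X^1_t)^2dt$. Gr\"onwall's inequality and the law of large numbers give
\begin{equation}\label{eq:L1}
\frac1N\sum_i\E|G^i-H^i-H_0|\to0,\qquad\E\big|\bar G-\E H^1-H_0\big|\to0 .
\end{equation}

\medskip\noindent\textbf{Step 2: A first-order condition.}
Fix a bounded progressively measurable functional $h$, and let $h^i=h(X_0^i,W^i)$. Assume that $M^i=\int_0^\cdot h^idW^i$ is bounded. For $b>0$, let $\tau$ be the first time at which $|\sum_iM^i|$ reaches $b\sqrt N$, capped at $T$. By Doob's inequality, $\PP(\tau<T)=O(b^{-2})$ uniformly in $N$.

For $\epsilon\in\R$, change the measure by the bounded density $\exp(\epsilon M^i_\tau-\epsilon^2\langle M^i\rangle_\tau/2)$. By Girsanov's theorem, $X$ becomes the state of a play in which agent $i$ has effort $u^i+\epsilon h^i\mathbf 1_{[0,\tau]}$ and the others follow their strategies. Her cost is minimal at $\epsilon=0$. Differentiating there gives
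\begin{equation}\label{eq:foc}
\E\int_0^\tau u^ih^i\,dt+\lambda_N\E[M^i_\tau G^i]+\theta_NN\,\E[M^i_\tau\bar G]=0 .
\end{equation}
Average over $i$. Since $\E M^i_\tau=0$, the average of the last term has absolute value at most
\[
b\,\theta_N\sqrt N\;\E\big|\bar G-\E H^1-H_0\big|,
\]
which tends to zero. In the averages of the other terms, replacing $u^i,G^i,\lambda_N$ by $\tilde u^i,H^i,1$ costs $o(1)$, by the hypothesis and~\eqref{eq:L1}. Replacing $\tau$ by $T$ then costs $O(1/b)$, by the Cauchy--Schwarz inequality. Letting $N\to\infty$ and then $b\to\infty$, we obtain
\begin{equation}\label{eq:limitfoc}
\E\int_0^T\tilde u^1h^1dt+\E[M^1_TH^1]=0 .
\end{equation}

\medskip\noindent\textbf{Step 3: Only zero effort satisfies this condition.}
Martingale representation gives $H^1=\E[H^1|X_0^1]+\int_0^TZ\,dW^1$ with $Z$ square integrable. By stopping, the processes $h^1$ allowed above are dense among the square-integrable processes adapted to $(X_0^1,W^1)$. So~\eqref{eq:limitfoc} forces $Z=-\tilde u^1$, that is,
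\[
\exp\Big(-\int_0^T\tilde u^1dW^1-\frac12\int_0^T(\tilde u^1)^2dt\Big)=\exp\big(-\E[H^1|X_0^1]\big).
\]
Given $X_0^1$, the process $\tilde u^1$ grows at most linearly in the running maximum of $|W^1|$. The left side thus has expectation one by Bene\v s's criterion~\cite[Corollary~3.5.16]{KS}. Since $H^1\ge0$, it follows that $H^1=0$. Then $\tilde X^1_t$ has full support for $t>0$, and continuity gives $\gamma=0$. This contradicts the choice of $\phi$.
\end{proof}

\begin{remark}
Suppose that $\bar\mu_0\neq0$ and $N^{-1/2}\ll\theta_N\ll1$. The MI-MFNE then converges to the selfish MFG equilibrium, while some exact Nash equilibria converge to the MFC optimum $\phi_{c_\alpha,0}$. For $\theta_N=O(N^{-1/2})$, no Nash equilibria converge to this optimum in mean square.
\end{remark}

\section{Learning Lower Bounds}\label{sec:learning}
\subsection{Observation Setting}
The regulator knows every coefficient except possibly $c_\alpha$ and $\lambda$. She observes $M$ independent rounds of one equilibrium. In each round she records the states and actions of all $N$ agents, without error, at all times in $[0,t_*]\cup\{T\}$, where $t_*<T$. These data contain the data on any finite grid for a suitable $t_*$. For the grid of~\cite[Section~IV-A]{CDS}, take $t_*=T-\Delta t$. An estimator is any measurable function of the data.

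\subsection{Minimax Error for the Level of Altruism and the Labor Cost}
\begin{theorem}\label{thm:minimax}
Fix $N>5$, $M\ge1$ and $t_*\in[0,T)$, and let $\Lambda_N=(0,1-5/N]$.
\begin{enumerate}
\item Let $c_\alpha>0$ and $\lambda\in\Lambda_N$ be the true parameters. Let $\phi=\phi_{c_\alpha',\lambda'}$ for any $c_\alpha'>0$ and $\lambda'\in[0,1]$. For each $\delta\in(0,1)$ there is a strict Nash equilibrium whose data are within total variation distance $\delta$ of the data generated by agents using $\phi$. It also satisfies
\[
\dist_N(\phi)\le C(\rho+\rho^2)\log(NM/\delta),
\]
which is $O(N^{-1/4}\log(NM/\delta))$ for fixed $\lambda$.
\item If $c_\alpha$ is known, then
\[
\inf_{\widehat\lambda}\ \sup_{\lambda\in\Lambda_N}\ \sup_{\text{strict equilibria}}\E|\widehat\lambda-\lambda|=\frac12\Big(1-\frac5N\Big),
\]
and the constant estimator at the midpoint of $\Lambda_N$ attains the infimum.
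\item If $\lambda\in\Lambda_N$ is known, the corresponding minimax error for $c_\alpha\in(0,\infty)$ is infinite.
\end{enumerate}
\end{theorem}
\begin{proof}
Use the equilibrium of Theorem~\ref{thm:folk}, with $L^2$ a large constant multiple of $\log(NM/\delta)$. The bound on $\dist_N(\phi)$ follows from~\eqref{eq:close} and $1/N\le\rho$. By Step~5 of that proof, one round coincides with the target play on $[0,t_1)$, except with probability at most $\delta/(3M)$.

It remains to treat time $T$. All actions at that time are zero in both plays. Let $\Gamma(t,x)$ and $\tilde\Gamma(t,x)$ be the laws of the terminal state, started from $x$ at time $t$, under the efforts $-\vartheta D\bar X$ and under $\phi$, respectively. After $t_2$ the equilibrium uses the former efforts. The total variation distance for one round is therefore at most
\[
\frac\delta{3M}+\E\,\TV\big(\Gamma(t_1,\tilde X_{t_1}),\tilde\Gamma(t_1,\tilde X_{t_1})\big)+\E\,\TV\big(\Gamma(t_2,X_{t_2}),\Gamma(t_1,X_{t_1})\big).
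\]
By Girsanov's theorem and Pinsker's inequality, the second term is at most $C\sqrt{N(T-t_1)}$. Choose $t_1$ so that it is at most $\delta/(3M)$.

Now let $t_2\downarrow t_1$. The play before $t_1$ does not depend on $t_2$, and~\eqref{eq:energy} is uniform in $t_2$. Hence $X_{t_2}\to X_{t_1}$ in probability. For $t<T$, the law $\Gamma(t,x)$ is a nondegenerate Gaussian whose mean and covariance are continuous in $(t,x)$. So the third term tends to zero, and we can make it at most $\delta/(3M)$. Summing over the $M$ rounds proves the first part.

Apply the first part to $\lambda_1,\lambda_2\in\Lambda_N$ with the same $\phi$. The two laws of the data are within $2\delta$ of each other, so every estimator satisfies
\[
\E_1|\widehat\lambda-\lambda_1|+\E_2|\widehat\lambda-\lambda_2|\ge(1-2\delta)|\lambda_1-\lambda_2| .
\]
Take $\lambda_2=1-5/N$, and let $\lambda_1\downarrow0$ and $\delta\downarrow0$. This gives the lower bound in the second part, and the midpoint attains it. The same argument with two arbitrarily distant values of $c_\alpha$ proves the third part.
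\end{proof}

\begin{remark}
\begin{enumerate}
\item The experiments of~\cite{CDS} use $N=100$ and $\theta=0.1$, which satisfy $\theta N\ge5$. For these values there are exact equilibria whose sampled data look like the MI-MFNE with any other altruism level and labor cost. At this size we do not claim that the unobserved final effort is small.
\item Restricting attention to nearly efficient equilibria does not help in large populations. Take $\phi=\phi_{c_\alpha,0}$ and $\log M=o(N^{1/4})$. Any two fixed levels in $(0,1)$ then have equilibria with asymptotically indistinguishable data, whose average costs both converge to the MFC value.
\item Theorem~\ref{thm:minimax} is consistent with the identifiability theorem and the experiments of~\cite{CDS}, in which agents use the MI-MFNE feedback. It shows that this assumption cannot be weakened to Nash equilibrium of the altruistic game. It does not cover the other finite-agent readings of MI-MFGs, where costs depend on an agent's own law~\cite{DL} or agents form coalitions~\cite{CDDL}.
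\end{enumerate}
\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}
We studied the exact, history-dependent Nash equilibria of an altruistic $N$-agent game with the dynamics and costs of~\cite{CDS}. For altruism levels bounded away from one, every smooth Lipschitz feedback is a mean-square limit of equilibria when $\theta\sqrt N\to\infty$, and no feedback of this class other than the selfish one is a limit when $\theta\sqrt N$ stays bounded. Once $\theta N\ge5$, sampled equilibrium data do not reduce the worst-case error for the altruism level or the labor cost. A finite-sample guarantee for this game therefore needs an assumption about which equilibrium is played.

Three questions remain. Our equilibria use memory, and unbounded controls in a short final window, so the lower bounds do not apply to Markov strategies or bounded action sets. It would be useful to find the weakest restriction of this kind that restores learning. We also do not know whether the exponent $1/4$ in Theorem~\ref{thm:minimax} is optimal. Finally, when $\theta\sqrt N$ tends to a positive constant, Theorem~\ref{thm:threshold} excludes mean-square convergence to a non-selfish target, but leaves open which behaviors can be sustained at a positive extra cost.

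\end{document}
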